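# Exact Minimax Rates for Entangled Single-Sample Gaussians in the Subset-of-Signals Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset-of-signals model, one observes a single sample from each of $n$ Gaussians with a common mean and unknown variances, at least $m$ of which are at most 1. The optimal error for estimating the mean has been known up to polylogarithmic factors when $m\gtrsim\ln n$. We determine it up to absolute constants. The minimax expected error is of order $n^{m/(2m-2)}/m$ for $3\le m\lesssim\ln n$, of order $\frac{\sqrt n}{m^2}\ln\frac{en}{m^4}$ for $\ln n\lesssim m\le n^{1/4}$, and of order $(n/m^4)^{1/6}$ for larger $m$. Thus the lower bound of Liang and Yuan is exact above $n^{1/4}$ but misses a logarithm below it. We also find the optimal dependence on the failure probability $\delta$. One estimator attains all these rates without being given $m$, $\delta$, or the variance bound.

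## 1 Introduction

We study the estimation of a mean shared by $n$ independent Gaussians whose variances are unknown and may all differ. Each distribution is sampled once, so the variances cannot be learned and inverse-variance weighting is unavailable. This is a basic model for combining measurements of unknown quality.

Liang and Yuan (2020) introduced the subset-of-signals model as a benchmark for this problem. It assumes only that $m$ of the variances are at most 1. They proved that iterative truncation has error $O(\sqrt{n\ln n}/m)$ when $m\gtrsim\sqrt{n\ln n}$. They also proved lower bounds of order $(n/m^4)^{1/2}$ for $\ln n\lesssim m\lesssim n^{1/4}$ and $(n/m^4)^{1/6}$ for $n^{1/4}\lesssim m\lesssim n^{1-\epsilon}$. Compton and Valiant (2024) matched these lower bounds up to polylogarithmic factors, as did Han, Shetty and Shkrob (2026) by a different method.

These results do not tell us which logarithms are intrinsic, or what the optimal error is when signals are very scarce. We settle both questions. This requires improving the known upper bounds and the known lower bounds.

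### 1.1 Main Results

**Problem Setup.** We observe independent $x_i\sim\mathcal N(\mu^\star,\sigma_i^2)$, $i=1,\dots,n$, where $\mu^\star$ and the $\sigma_i>0$ are unknown. Write $\sigma_{(m)}$ for the $m$-th smallest $\sigma_i$. The symbols $\lesssim,\gtrsim,\simeq$ hide absolute constants only, and $c,C$ denote positive absolute constants that may change between occurrences.

Throughout, $2\le m\le n$ and $0<\delta\le 1/10$. Put $\ell=\ln(1/\delta)$, $\rho=\sqrt{n\ell^3}/m^2$, and
$$
R_{\rm c}=\frac{\sqrt{n\min(m,\ell)}}{m}\left(\frac{\sqrt n}{\delta}\right)^{\frac1{m-1}},\qquad
R_{\rm b}=\begin{cases}\rho\left(1+\frac{\ln\rho}{\ell}\right),&\rho>1,\\[2pt] \rho^{1/3},&\rho\le1.\end{cases}
$$
Define $R=R(n,m,\delta)$ to be $R_{\rm c}$ if $m\le\ln(n/\delta)$, and $R_{\rm b}$ otherwise.

**Upper bound.** Our estimator takes only the samples as input.

**Theorem 1.** *For every instance and every $m$ and $\delta$, the output $\hat\mu$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*
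$$|\hat\mu-\mu^\star|\lesssim\sigma_{(m)}\,R(n,m,\delta).$$

**Lower bound.** No estimator does better, even one designed for the given $m$ and $\delta$.

**Theorem 2.** *Suppose $m\le n/2$ or $\delta\ge e^{-n}$. For every estimator $\hat\mu$ there is an instance with $\sigma_{(m)}\le1$ on which*
$$\Pr\big[|\hat\mu-\mu^\star|\ge c\,R(n,m,\delta)\big]>\delta.$$

The two theorems also determine the expected error.

**Corollary 3.** *For all $3\le m\le n$,*
$$
\inf_{\hat\mu}\ \sup_{\mu^\star,\ \sigma_{(m)}\le1}\mathbb E|\hat\mu-\mu^\star|\simeq
\begin{cases}
\dfrac1m\,n^{\frac12+\frac1{2(m-1)}},& m\le\ln(10n),\\[8pt]
\dfrac{\sqrt n}{m^2}\ln\dfrac{en}{m^4},&\ln(10n)<m\le n^{1/4},\\[8pt]
\left(\dfrac n{m^4}\right)^{1/6},&\text{otherwise.}
\end{cases}
$$
*Algorithm 1 attains this rate for all $m$ simultaneously.*

The table compares the corollary with earlier bounds. The notation $\tilde O$ hides polylogarithmic factors.

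| Range | Lower bound of Liang and Yuan | Best earlier upper bound | This paper (both bounds) |
|---|---|---|---|
| $3\le m\ll\ln n$ | not covered | $\tilde O(n^{m/(2m-2)})$ | $n^{m/(2m-2)}/m$ |
| $\ln n\lesssim m\le n^{1/4}$ | $\sqrt n/m^2$ | $\tilde O(\sqrt n/m^2)$ | $(\sqrt n/m^2)\ln(en/m^4)$ |
| $n^{1/4}\le m\le n$ | $(n/m^4)^{1/6}$, for $m\lesssim n^{1-\epsilon}$ | $\tilde O((n/m^4)^{1/6})$ | $(n/m^4)^{1/6}$ |

For $m=n^a$ with $0<a<1/4$, the earlier lower bound is too small by a factor of order $\ln n$. On the other hand, vanishing error is possible if and only if $m/n^{1/4}\to\infty$, with no logarithmic margin.

## 2 Related Work

**Entangled distributions.** Chierichetti et al. (2014) combined the median with a shortest-gap rule and obtained the earlier upper bound in the first row of the table. Our lower bound shows that their exponent is optimal. Pensia et al. (2022) analyzed related hybrid estimators, and Devroye et al. (2023) obtained adaptivity by intersecting confidence intervals. Our cluster test builds on these ideas.

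The closest work is Compton and Valiant (2024), which gives the other two upper bounds in the table. They introduced the balance statistic that we use. Their algorithm runs in nearly linear time and has polynomially small failure probability. For $\delta=1/n$ and $m\gtrsim\ln n$, our rate becomes
$$\max\left\{\frac{\sqrt n\,\ln^{3/2}n}{m^2},\ \sqrt{\ln n}\left(\frac n{m^4}\right)^{1/6}\right\}.$$
These two expressions already appear in the proofs of their Lemmas 2.2 and 2.3. Theorem 2 shows that they are necessary at that confidence level, while Theorem 1 gives smaller errors at constant confidence and in expectation.

Han et al. (2026) bound the error of a profile likelihood estimator by a Hellinger modulus, with polylogarithmic losses in $n$ and in the ratio of the extreme variances. Diakonikolas et al. (2025) treat high-dimensional means, and Compton and Schramm (2026) treat regression. Both results are optimal up to polylogarithmic factors in their ranges.

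**Adaptive location estimation.** Compton and Valiant (2025) compare counts in reflected intervals and nearly attain two-point testing rates for mixtures of symmetric log-concave densities. Our fine test is of this type, with scale-dependent thresholds in the spirit of Dümbgen and Spokoiny (2001). Our coarse test estimates a score function from the data, an idea that goes back at least to Stone (1975). See Gupta et al. (2023) for a finite-sample version, and Wang and Gao (2026) for multiscale weighting under log-concavity. We combine confidence levels as in Devroye et al. (2016).

## 3 Upper Bound

A few signals reveal the mean by forming an unusually tight cluster. Many signals reveal it by making the sample asymmetric about any wrong location. The algorithm tests for both effects, and the difficulty is to do so without paying for a union bound over all locations and scales. At small scales we search only near the median. At large scales we merge all the tests into one weighted statistic.

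Let $N(I)$ be the number of samples in an interval $I$, and define
$$
\begin{aligned}
S(\theta)&=\textstyle\sum_i\operatorname{sign}(x_i-\theta),\\
D_h(\theta)&=N(\theta,\theta+h]-N[\theta-h,\theta),\\
B_h(\theta)&=2N[\theta-h,\theta+h]-N[\theta-2h,\theta+2h].
\end{aligned}
$$
Let $s_{j,q}$ be the root mean square distance from $x_j$ to its $q$ nearest other samples. The samples are almost surely distinct. Let $A$ be a sufficiently large absolute constant.

---

**Algorithm 1: Mean Estimation via Cluster and Balance Tests**

**Input:** $x_1,\dots,x_n$.

For each level $k=1,2,\dots$, put $K=16\sqrt{nk}$ and $\kappa=\sqrt{Kk}$. Let $\mathcal C_k$ be the set of $\theta$ passing the following tests.

**Cluster test.** For all $j\le n$ and $1\le q\le n-1$, with $G=\sqrt{n\min(q,k)}$, require
$$|\theta-x_j|\le A\,s_{j,q}\,\frac Gq\,(\sqrt n\,e^k)^{1/q}\left(1+\frac{|S(x_j)|}G\right)^3.$$

The other two tests are used only if $2K<n$. In that case let $W$ be the closure of $\{\theta:|S(\theta)|\le2K\}$, an interval with length $w$ and midpoint $\tilde\theta$. Let $h_0$ be the integer power of two in $[4w,8w)$, and let $h_j=2^jh_0$.

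**Fine test.** Require $\theta\in W$ and, for all $0<h\le h_0$ and all integers $i\ge0$,
$$|D_h(\theta)-D_{(1-2^{-i})h}(\theta)|\le A\tau_i,\qquad\tau_i=\sqrt{2^{-i}K(k+i)}+k+i.$$

**Coarse test.** For $j\ge0$ put $\hat p_j=2^{-3j/2}\max\{B_{h_j}(\tilde\theta),0\}$ and $y_j(\theta)=2^{-j/2}D_{h_j}(\theta)$. Using the Euclidean inner product on sequences, require
$$|\langle\hat p,y(\theta)\rangle|\le A\kappa(\|\hat p\|+\kappa).$$

**Output:** any point $\hat\mu$ of $\bigcap_{k\ge\hat k}\mathcal C_k$, where $\hat k\ge1$ is the least level for which this intersection is nonempty.

---

**Theorem 1 (restated).** *With probability at least $1-\delta$, $|\hat\mu-\mu^\star|\lesssim\sigma_{(m)}R(n,m,\delta)$.*

**Remark.** The best choice of $m$ for a given instance is deterministic. Hence the error is $\lesssim\min_{2\le m\le n}\sigma_{(m)}R(n,m,\delta)$ with the same probability.

**Remark.** The algorithm can be run with an expected polynomial number of operations on real numbers, allowing roots, logarithms and rounding.

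- The cluster test defines an interval.
- In the fine test only $i\le n$ matters. For each $i$, the statistic is constant on the faces of an arrangement of at most $4n$ lines in the $(\theta,h)$-plane.
- The coarse statistic has $O(n)$ breakpoints in $W$, and each of its values is a sum of $O(n)$ geometric series.
- For $k\ge n$, the sets $\mathcal C_k$ increase to $\mathbb R$. So $\hat k$ exists and only levels up to $\max(n,\hat k)$ are needed. By (1) below, $\mathbb E\hat k\lesssim1$.

### 3.1 Proof of Theorem 1

The sets $\mathcal C_k$ are translation equivariant, so assume $\mu^\star=0$. Define
$$\nu(I)=\mathbb EN(I),\qquad\Delta(I)=N(I)-\nu(I),\qquad M(h)=\sum_i\min\{1,(h/\sigma_i)^3\}.$$
Let $F(x)=\nu[0,x]$ for $x\ge0$, extended to an odd function. It is increasing, and concave on $[0,\infty)$. In particular, $F(ax)\le aF(x)$ for $a\ge1$ and $x\ge0$. Let $d_h(\theta)=\mathbb ED_h(\theta)$ and $b_h(\theta)=\mathbb EB_h(\theta)$ for deterministic $h,\theta$. We will also evaluate these functions at random arguments.

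We use four lemmas, proved in Appendix A. The first two control the fluctuations and the means of the statistics. Their constants do not depend on $A$.

**Lemma 4.** *For each $k\ge1$ there is an event $\mathcal E_k$, of probability at least $1-e^{-4k}$, on which the following hold.*

*(i) Every interval $I$ has $|\Delta(I)|\le K$.*

*(ii) For all $v,x>0$ and all intervals $I\subseteq[-x,x]$ with $\nu(I)\le v$,*
$$|\Delta(I)|\lesssim\sqrt{v\Lambda}+\Lambda,\qquad\Lambda=k+|\ln(v/K)|+\ln(1+F(x)/v).$$

*(iii) If $2K<n$, then $0\in W$ and $F(w)\le4K$. Moreover, the sequence $p_j=2^{-3j/2}b_{h_j}(0)$ satisfies $|\langle p,y(0)\rangle|\lesssim\kappa\|p\|$.*

**Lemma 5.** *If $|\theta|\le h/4$, then*
$$-\operatorname{sign}(\theta)\,d_h(\theta)\gtrsim\frac{|\theta|}hM(h),\qquad b_h(\theta)\simeq M(h),\qquad|b_h(\theta)-b_h(0)|\lesssim\frac{|\theta|}hM(h).$$

The next two lemmas analyze the tests at one level.

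**Lemma 6.** *Suppose $2K<n$ and $\mathcal E_k$ holds. Then $0$ passes the fine and coarse tests. Every $\theta$ that passes both satisfies:*

*(a) $\min\{1,|\theta|/\sigma_{(m)}\}^3\lesssim Kk/m^2$;*

*(b) if $i\ge1$ is an integer and $|\theta|\ge2^{i+1}\sigma_{(m)}$, then $m\lesssim\tau_i$.*

**Lemma 7.** *Let $Z=S(0)/\sqrt n$. Let $\mathcal B_k$ be the event that $\mathcal E_k$ holds and $0$ fails the cluster test at level $k$. Then*
$$\mathbb E\big[e^{Z^2/1024}\mathbf 1_{\mathcal B_k}\big]\le e^{-k}/20.$$

We now prove the theorem. Let $T\ge1$ be the least level such that $0\in\mathcal C_k$ for all $k\ge T$. Then $\hat k\le T$, so both $0$ and $\hat\mu$ lie in $\mathcal C_k$ for every $k\ge T$.

By Lemma 6, the event $0\notin\mathcal C_k$ is contained in $\mathcal E_k^c\cup\mathcal B_k$, which has probability at most $e^{-k}/10$. Summing over levels gives
$$\Pr[\mathcal E_k\cap\{T\le k\}]\ge1-e^{-k}/5.\tag{1}$$
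Since $Z$ is a normalized sum of independent symmetric signs, $\mathbb Ee^{Z^2/512}\lesssim1$. Applying Cauchy–Schwarz on $\mathcal E_k^c$ and Lemma 7 on $\mathcal B_k$, and summing over levels, we also get
$$\mathbb E\big[e^{Z^2/1024}\mathbf 1\{T>x\}\big]\lesssim e^{-x}\qquad\text{for all real }x.\tag{2}$$

**Step 1: the error is $\lesssim\sigma_{(m)}R_{\rm c}$ for all $m$ and $\delta$.** Put $q=m-1$. Let $Q\sim\chi^2_m$ be the sum of $x_i^2/\sigma_i^2$ over the $m$ indices with the smallest variances. Let $x_j$ be the sample closest to $0$. Then $|S(x_j)|\le|S(0)|+1$. Also $|x_i-x_j|\le2|x_i|$ for all $i$, so $s_{j,q}\le2\sigma_{(m)}\sqrt{Q/q}$. For every $k\ge T$, the cluster test therefore gives
$$
|\hat\mu|\lesssim\sigma_{(m)}\frac{\sqrt{n\min(q,k)}}q(\sqrt n\,e^k)^{1/q}\sqrt{\frac Qq}\left(1+\frac{|Z|}{\sqrt{\min(q,k)}}\right)^3.\tag{3}
$$

Suppose $\ell\le q$, and take $k=\lceil\ell\rceil\le q$. On the event in (1), $|Z|\le32\sqrt k$ by Lemma 4(i). Also $Q\lesssim m$ except with probability $e^{-m}/2\le\delta/2$. So (3) proves the claim.

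Suppose $\ell>q$, and take $k=\max(T,q)$. With $H=Z^2/1024+3Q/8$, inequality (3) implies
$$|\hat\mu|\lesssim\sigma_{(m)}\sqrt{n/q}\;n^{1/(2q)}\exp\left(\frac{T+H/2}q\right).$$
Now $2^{-m}e^{3Q/8}$ is the likelihood ratio of the instance in which the $m$ selected standard deviations are doubled. Inequality (2) holds for that instance too, and $T$ and $Z$ are the same functions of the data. Hence $\mathbb E[e^H\mathbf 1\{T>x\}]\lesssim2^me^{-x}$, and
$$
\Pr[T+H/2>x]\le\sum_{a=0}^\infty\Pr[H\ge2a,\ T>x-a-1]\lesssim2^m\sum_{a=0}^\infty e^{-2a}e^{-x+a+1}\lesssim2^me^{-x}.
$$
Taking $x=\ell+m\ln2+C$ proves the claim. This settles the theorem when $m\le\ln(n/\delta)$.

**Step 2: the transition range.** For any fixed constant $C_0$, we claim that
$$R_{\rm c}\lesssim R_{\rm b}\qquad\text{if }\ \ln(n/\delta)\le m\le C_0\ln(n/\delta).\tag{4}$$
In this range $R_{\rm c}\le e^2\sqrt{n\ell}/m=e^2\rho m/\ell$. Put $\bar\rho=\max(\rho,1)$. Since $\rho\ge\sqrt n/m^2$, we have $m\le C_0(\ell+2\ln\bar\rho+4\ln m)$, and so $m\lesssim\ell+\ln\bar\rho$. As $R_{\rm b}\ge\rho(1+\ell^{-1}\ln\bar\rho)$, this proves (4). Step 1 therefore covers this range.

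**Step 3: $m>C_0\ln(n/\delta)$.** Take $k=\lceil\ell\rceil$ and work on the event in (1). If $C_0\ge2048$, then $2K<n$, so Lemma 6 applies to $\hat\mu$. Note that $Kk/m^2\simeq\rho$.

If $\rho$ is below a small absolute constant, part (a) gives $|\hat\mu|\lesssim\sigma_{(m)}\rho^{1/3}$.

Otherwise put $\bar R=\bar\rho(1+\ell^{-1}\ln\bar\rho)$, so that $\bar R\lesssim R_{\rm b}$. For a constant $C_1\ge2$, choose $i$ with $C_1\bar R\le2^i<2C_1\bar R$. Since $\bar R\le\bar\rho^2\le n$, we have
$$k+i\lesssim(\ell+\ln\bar\rho)\ln C_1\le\ln(n/\delta)\ln C_1.$$
It follows that
$$\frac{\tau_i}m\lesssim\sqrt{\frac{\ln C_1}{C_1}}+\frac{\ln C_1}{C_0},$$
with an implied constant independent of $C_0$ and $C_1$. Choose $C_1$ large and then $C_0$ large, so that the conclusion of part (b) fails. Then $|\hat\mu|<2^{i+1}\sigma_{(m)}\lesssim\sigma_{(m)}R_{\rm b}$. ∎

## 4 Lower Bound

**Theorem 2 (restated).** *If $m\le n/2$ or $\delta\ge e^{-n}$, then every estimator has error at least $cR(n,m,\delta)$, with probability greater than $\delta$, on some instance with $\sigma_{(m)}\le1$.*

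**Remark.** The new logarithm is the cost of searching for the signals. Suppose the other samples have standard deviation $\sigma$. They locate the mean to within $L\simeq\sigma/\sqrt n$, and they put about $n/\sigma$ points in each nearby unit interval. The signals must stand out among $L$ such intervals, which suggests that they stay hidden while $m^2\lesssim(n/\sigma)\ln L$. Comparing just two translates of a scale mixture cannot capture this effect. By Lemma 1.1 of Han et al. (2026), at constant confidence such a comparison gives only $O(\sqrt n/m^2)$ in this range.

### 4.1 Proof of Theorem 2

Call $L$ *hard* if every estimator has $\Pr[|\hat\mu-\mu^\star|\ge L]>\delta$ on some instance with $\sigma_{(m)}\le1$. We use two lemmas, proved in Appendix B. The first uses the two-variance mixture of Chierichetti et al. (2014) and Liang and Yuan (2020), and tracks the dependence on $\delta$. Han et al. (2026) give a related Hellinger calculation.

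**Lemma 8.** *The value $c\sqrt{\ell/n}$ is hard. If $m\ge\ell$, then $c\rho^{1/3}$ is hard.*

The second lemma plants two clusters at random locations, either of which could be the set of signals.

**Lemma 9.** *Let $m\le n/2$, $L\ge1$ and $0<v\le\min(n,\ell/200)$. Then $L$ is hard provided that*
$$32\,e^{16v}\left(1+\frac{2Lm}{\sqrt{nv}}\right)^m\le Le^\ell.\tag{5}$$

**Case 1: $m>\ln(n/\delta)$.** If $\rho\le1920^2$, then $R\lesssim\rho^{1/3}$ and Lemma 8 suffices.

Otherwise, $\rho\le\sqrt{n/m}$ forces $m\le n/2$. Take $v=\ell/200$ and $L=R/60\ge1$. Then $2Lm^2/\sqrt{nv}\le(\ell+\ln\rho)/2$. The left side of (5) is at most
$$32e^{0.58\ell}\sqrt\rho\le\rho e^\ell/60\le Le^\ell,$$
so $L$ is hard.

**Case 2: $m\le\ln(n/\delta)$ and $R>R_0$,** where $R_0$ is a large absolute constant. If $m>n/2$, the hypothesis of the theorem gives $\ell\le n$ and hence $R\le\sqrt2\,e^6$. So $m\le n/2$. Put
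$$\Gamma=(\sqrt n/\delta)^{1/(m-1)}\ge e^{1/2},\qquad v=\frac{\min(m,\ell)}{200}\ge\frac1{100},\qquad L=\frac{\beta\sqrt{nv}\,\Gamma}m=\frac{\beta R}{\sqrt{200}}.$$
Since $Le^\ell=\beta\sqrt v\,\Gamma^m/m$, condition (5) follows from
$$320\,m\left(e^{0.08}(\Gamma^{-1}+2\beta)\right)^m\le\beta.\tag{6}$$

If $m\ge50$, take $\beta=1/100$. The base of the power in (6) is less than $0.7$, and (6) holds.

If $m<50$, take $\beta=10^{-6}$. As $R\le\sqrt n\,\Gamma\le\Gamma^{50}$, a large $R_0$ ensures $\Gamma\ge1/\beta$. The left side of (6) is then at most $16000(4\beta)^2\le\beta$.

In both situations $L\ge1$ for large $R_0$, so $L$ is hard.

**Case 3: $m\le\ln(n/\delta)$ and $R\le R_0$.** If $\ell\ge\ln n$, then $m\le2\ell$ and $R\ge\sqrt{n/(4\ell)}$. If $\ell<\ln n$, then $R\ge\sqrt n/(2\ln n)$, so $n$ is bounded. Either way $\ell\gtrsim n$. Thus $\sqrt{\ell/n}\gtrsim R$, and Lemma 8 applies. ∎

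### 4.2 Proof of Corollary 3

The stated rate is $\simeq R(n,m,1/10)$. Since $n\ge3$, Theorem 2 applies with $\delta=1/10$ and gives the lower bound.

For the upper bound, let $\ell$ increase from $\ell_1$ to $\ell_2$. Then $R_{\rm b}$ grows by a factor $\lesssim(\ell_2/\ell_1)^{3/2}$. For $m\ge3$, $R_{\rm c}$ grows by a factor at most $(\ell_2/\ell_1)^{1/2}e^{(\ell_2-\ell_1)/2}$. The rate switches from $R_{\rm b}$ to $R_{\rm c}$ at most once, and by (4) the switch costs a constant factor. Therefore
$$R(n,m,\delta)\lesssim\delta^{-1/2}\ln^{3/2}(1/\delta)\,R(n,m,1/10).$$
Integrating the quantile bound of Theorem 1 over $\delta$ completes the proof. ∎

## 5 Conclusion

We determined the minimax error in the subset-of-signals model up to absolute constants, and showed that adapting to $m$, $\delta$ and the scale costs only a constant factor. The characterization holds in expectation for $m\ge3$. It holds in probability for $m\ge2$, except when both $m>n/2$ and $\delta<e^{-n}$. We have not optimized the constants or the running time. It remains open to attain these rates in nearly linear time, and to find their exact analogues in high dimensions.

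## Appendix A. Proofs for Upper Bound

The concentration bounds used here are collected in Lemma 10 (Section A.5).

### A.1 Proof of Lemma 4

**Part (i).** By Lemma 10, this fails with probability at most $4e^{-8k}$.

**Part (ii).** For integers $a,z$, put
$$J_{a,z}=\{x:|F(x)-z2^aK|\le2^aK\},\qquad u_{a,z}=16k+|a|+2\ln(1+|z|).$$
Each $J_{a,z}$ is an interval with $\nu(J_{a,z})\le2^{a+1}K$. By Lemma 10, except with probability $\sum_{a,z}4e^{-u_{a,z}}\le20e^{-16k}$, every subinterval $I$ of every $J_{a,z}$ satisfies
$$|\Delta(I)|\lesssim\sqrt{2^aKu_{a,z}}+u_{a,z}.$$
Given $I,v,x$ as in (ii), choose $a$ with $v\le2^aK<2v$. The image $F(I)$ has length at most $2^aK$ and lies in $[-F(x),F(x)]$. So $I\subseteq J_{a,z}$ for some $|z|\le1+F(x)/v$, and then $u_{a,z}\lesssim\Lambda$.

**Part (iii).** By (i), $|S(\theta)+2F(\theta)|\le2K$ for all $\theta$. Hence $0\in W$ and $|F|\le2K$ on $W$. Subadditivity of $F$ on $[0,\infty)$ gives $F(w)\le4K$, and so $F(h_0)\le32K$. Also $k\le\kappa\le K$, because $2K<n$.

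Let $g$ be the least integer power of two with $F(g)>32K$, or $g=\infty$ if there is none. This scale is deterministic, and $h_0<g$. For $h_j<g$, part (ii) with $v=32K$ gives $|D_{h_j}(0)|\lesssim\kappa$. These indices contribute at most $C\kappa\sum_j2^{-j/2}|p_j|\lesssim\kappa\|p\|$ to $|\langle p,y(0)\rangle|$.

If $g<\infty$, the other indices contribute $h_0^2\sum_i\psi(x_i)$, where
$$\psi(x)=\operatorname{sign}(x)\sum_{h\ge g}\pi_hh^{-1/2}\mathbf 1\{|x|\le h\},\qquad\pi_h=h^{-3/2}b_h(0),$$
and $h$ ranges over powers of two. Let $\|\pi\|^2=\sum_{h\ge g}\pi_h^2$, so that $h_0^{3/2}\|\pi\|\le\|p\|$.

The function $\psi$ is deterministic and odd, so each $\psi(x_i)$ has mean zero. By Cauchy–Schwarz, $|\psi|\le\|\pi\|\sqrt{2/g}$. Since $F(h)\le64Kh/g$ for $h\ge g$,
$$
\sum_i\mathbb E\psi(x_i)^2\le\frac{128K}g\sum_{h,h'\ge g}|\pi_h\pi_{h'}|\sqrt{\frac{\min(h,h')}{\max(h,h')}}\lesssim\frac{K\|\pi\|^2}g.
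$$
Bernstein's inequality gives $|\sum_i\psi(x_i)|\lesssim\|\pi\|g^{-1/2}(\kappa+k)$ except with probability $2e^{-8k}$. As $h_0<g$, this contribution is also $\lesssim\kappa\|p\|$.

The total failure probability is at most $6e^{-8k}+20e^{-16k}\le e^{-4k}$. ∎

### A.2 Proof of Lemma 5

By additivity and scaling, it suffices to treat $h=1$ and one sample, with standard deviation $\sigma$ and density $\varphi$. Put $\eta=\min(1,\sigma^{-3})$. For $-1/4\le x\le5/4$,
$$\varphi(x)-\varphi(x+1)=\left(1-e^{-(1+2x)/(2\sigma^2)}\right)\varphi(x)\simeq\min(1,\sigma^{-2})\,\varphi(x).$$
Also $\int_0^t\varphi\simeq\min(1,t/\sigma)$. For $0\le t\le1/4$ and $|\theta|\le1/4$, it follows that
$$
d_1(-t)=\int_{-t}^t(\varphi(x)-\varphi(x+1))\,dx\gtrsim t\eta,
$$
$$
b_1(\theta)=\left(\int_\theta^{1+\theta}+\int_{-\theta}^{1-\theta}\right)(\varphi(x)-\varphi(x+1))\,dx\simeq\eta.
$$
Since $d_1$ is odd, this proves the first two claims. For the third, note that
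$$b_1'(\theta)=2\big(\varphi(1+\theta)-\varphi(1-\theta)\big)-\big(\varphi(2+\theta)-\varphi(2-\theta)\big),$$
and $|\varphi'|\lesssim\eta$ on $[3/4,9/4]$. ∎

### A.3 Proof of Lemma 6

By Lemma 4(iii), $|\theta|\le w\le h_0/4$ on $W$, and $F(h_j)\le32\cdot2^jK$. An interval of length at most $w$ has $\nu$-mass at most $2F(w)\le8K$. So Lemma 4(ii) gives, for intervals $I\subseteq[-3h_j,3h_j]$,
$$
|\Delta(I)|\lesssim\begin{cases}2^{j/2}(1+j)\kappa&\text{always},\\(1+j)\kappa&\text{if }I\text{ has length at most }w.\end{cases}\tag{7}
$$

**The point $0$ passes the fine test.** Put $\epsilon=2^{-i}$. At $\theta=0$, the statistic compares two reflected intervals of equal mass $F(h)-F((1-\epsilon)h)\le\epsilon F(h_0)\le32\epsilon K$. Lemma 4(ii), with $v=32\epsilon K$ and $x=h_0$, bounds it by $C\tau_i$.

**The point $0$ passes the coarse test.** For $\theta\in W$, put
$$\tilde p_j=2^{-3j/2}b_{h_j}(\tilde\theta),\qquad\bar y_j(\theta)=2^{-j/2}d_{h_j}(\theta),\qquad\xi=y(\theta)-\bar y(\theta)-y(0).$$
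Lemma 5 gives $\tilde p_j\simeq p_j\simeq2^{-3j/2}M(h_j)$ and $|\tilde p_j-p_j|\lesssim2^{-j}p_j$. The first bound in (7) gives
$$|\hat p_j-\tilde p_j|\lesssim2^{-j}(1+j)\kappa,\qquad|y_j(0)|\lesssim(1+j)\kappa.$$
In particular, $\|\hat p\|+\kappa\simeq\|p\|+\kappa$.

The difference $D_{h_j}(\theta)-D_{h_j}(0)$ is a signed sum of counts in at most four intervals of length at most $w$. The second bound in (7) gives $|\xi_j|\lesssim2^{-j/2}(1+j)\kappa$, so $\|\xi\|\lesssim\kappa$. Together with Lemma 4(iii), these estimates yield
$$
|\langle\hat p,y(\theta)-\bar y(\theta)\rangle|\le|\langle p,y(0)\rangle|+\sum_j|\hat p_j-p_j||y_j(0)|+\|\hat p\|\|\xi\|\lesssim\kappa(\|p\|+\kappa).\tag{8}
$$
No constant so far depends on $A$. Since $\bar y(0)=0$, the point $0$ passes both tests when $A$ is large.

For the rest of the proof, suppose $\theta$ passes both tests, and put $t=|\theta|$.

**Part (a).** We show that every integer power of two $h\ge4t$ satisfies
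$$(t/h)^{3/2}M(h)\lesssim\kappa.\tag{9}$$
If $h\le h_0$, the fine test with $i=0$ and (7) give $|d_h(\theta)|\lesssim\kappa$. Lemma 5 then implies (9).

For larger $h$, put $u=t/h_0\le1$. Since $\hat p\ge0$, Lemma 5, the coarse test and (8) give
$$u\langle\hat p,p\rangle\lesssim|\langle\hat p,\bar y(\theta)\rangle|\lesssim\kappa(\|p\|+\kappa).$$
Also $\langle\hat p,p\rangle\ge\langle\tilde p,p\rangle-C\kappa\|p\|\ge c\|p\|^2-C\kappa\|p\|$. Hence $(u\|p\|)^2\lesssim\kappa\,u\|p\|+\kappa^2$, so $u\|p\|\lesssim\kappa$. This proves (9), because $(t/h_j)^{3/2}M(h_j)\simeq u^{3/2}p_j\le u\|p\|$.

Finally, put $s=\max(t,\sigma_{(m)})$ and apply (9) with $h\in[4s,8s)$. As $M(h)\ge m$, we get $(t/s)^3\lesssim\kappa^2/m^2$.

**Part (b).** By symmetry assume $\theta=-t$. Put $\epsilon=2^{-i}$, $s=\epsilon t/(2-\epsilon)$ and $h=t+s$. Then $\sigma_{(m)}\le s\le t/3$, $(1-\epsilon)h=t-s$, and $2t+s\le h_0$. The fine test gives $N(I)-N(I')\le A\tau_i$ for
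$$I=(-s,s],\qquad I'=[-2t-s,-2t+s).$$

Every sample is at least as likely to fall in $I$ as in $I'$. If $\sigma_j\le s$, the difference of these probabilities exceeds $1/2$, because $I'\subseteq(-\infty,-5s)$. Thus $\nu(I)\ge\nu(I')+m/2$. By concavity, $\nu(I')\le32\epsilon K$ and $\nu(I)\le64K$.

Choose an interval $I''\subseteq I$ with $\nu(I'')=\nu(I')+m/2$. Apply Lemma 4(ii) to $I'$ and $I''$ with $x=h_0$ and $v=32\epsilon K+m/2$. Since $32\epsilon K\le v\le96K$, we have $\Lambda\lesssim k+i$, and so
$$A\tau_i\ge N(I'')-N(I')\ge\frac m2-C\sqrt{(\epsilon K+m)(k+i)}-C(k+i)\ge\frac m4-C'\tau_i.$$
Hence $m\lesssim\tau_i$. ∎

### A.4 Proof of Lemma 7

Fix $q$, $j$, and a set $U$ of $q$ indices not containing $j$. Let $\Xi=n^{-1/2}\sup_I|\Delta(I)|$. Let $\Xi'$ be the same quantity, with the same normalization, computed from the samples outside $U\cup\{j\}$. Then
$$\Xi\le\Xi'+(q+1)/\sqrt n\le\Xi'+\sqrt{2q}.$$
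Put $Y=17(1+\Xi'/\sqrt q)$. Since $|Z|\le2\Xi$,
$$e^{Z^2/1024}\le\omega:=e^{q/64+\Xi'^2/128}.$$
Moreover, $Y^{3q}\le C^qe^{\Xi'^2/128}$, so Lemma 10 gives $\mathbb E[\omega Y^{3q}]\le C^q$.

For every $x$ we have $|F(x)|\le|S(x)|/2+\sqrt n\,\Xi$. On $\mathcal E_k$ we also have $\Xi\le16\sqrt k$. Writing $f_j=F(|x_j|)/G$, we obtain on this event
$$1+f_j\le\left(1+\frac{|S(x_j)|}G\right)\left(1+\frac\Xi{\sqrt{\min(q,k)}}\right)\le\left(1+\frac{|S(x_j)|}G\right)Y.$$
So $\mathcal B_k$ implies that, for some $(q,j,U)$,
$$
\sum_{i\in U}(x_i-x_j)^2\le q\epsilon^2x_j^2,\qquad\epsilon=\frac q{AG}(\sqrt n\,e^k)^{-1/q}\frac{Y^3}{(1+f_j)^3}.\tag{10}
$$
Neither $\epsilon$ nor $\omega$ depends on the samples in $U$.

Let $F_i(x)=\Pr[0\le x_i\le x]$, so that $F_i(x)\ge\frac13\min(1,x/\sigma_i)$ for $x\ge0$. For fixed $x\ne0$ and $\epsilon>0$, put $z=|x|/\sqrt{\epsilon^2x^2+\sigma_i^2}$. A Gaussian integral gives
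$$\mathbb E\exp\left(-\frac{(x_i-x)^2}{2\epsilon^2x^2}\right)=\epsilon ze^{-z^2/2}\le3\epsilon F_i(|x|).$$
By Markov's inequality, the probability of (10) given the samples outside $U$ is at most $(3\sqrt e\,\epsilon)^q\prod_{i\in U}F_i(|x_j|)$.

Multiply by $\omega$ and integrate out the samples outside $U\cup\{j\}$. Then sum over $U$, using $\sum_U\prod_{i\in U}F_i\le F^q/q!\le(eF/q)^q$. This gives
$$
\mathbb E\big[e^{Z^2/1024}\mathbf 1_{\mathcal B_k}\big]\le\sum_{q=1}^{n-1}\frac{(C/A)^q}{\sqrt n\,e^k}\sum_{j=1}^n\mathbb E\frac{f_j^q}{(1+f_j)^{3q}}.
$$
The sum of the densities of the samples is $F'$. A change of variables bounds the inner sum by
$$\sum_j\mathbb E(1+f_j)^{-2}\le2\int_0^\infty(1+u/G)^{-2}\,du=2G\le2\sqrt{nq}.$$
The total is at most $2e^{-k}\sum_{q\ge1}\sqrt q\,(C/A)^q$, which is at most $e^{-k}/20$ for large $A$. ∎

### A.5 Toolbox

**Lemma 10.** *Consider at most $n$ independent real random variables, with $N,\nu,\Delta$ defined as above. For a fixed interval $J$, let $\Delta_J$ be the supremum of $|\Delta(I)|$ over intervals $I\subseteq J$. For $u,v,x>0$ with $v\ge\nu(J)$,*
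$$\Pr[\Delta_J>8\sqrt{uv}+3u]\le4e^{-u},\qquad\Pr[\Delta_{\mathbb R}>x\sqrt n]\le4e^{-x^2/32}.$$
*In particular, $\mathbb E\exp(\Delta_{\mathbb R}^2/(64n))\le5$.*

*Proof.* Let $\varepsilon_i$ be independent symmetric signs. For $s>0$, symmetrization gives
$$\mathbb Ee^{s\Delta_J}\le\mathbb E\exp\Big(2s\sup_{I\subseteq J}\Big|\sum_i\varepsilon_i\mathbf 1\{x_i\in I\}\Big|\Big).$$
Given the samples, the supremum is at most twice the largest absolute value of a simple random walk of length $N(J)$. Lévy's maximal inequality therefore yields $\mathbb Ee^{s\Delta_J}\le4\,\mathbb Ee^{8s^2N(J)}$.

The second tail bound follows from $N(J)\le n$ and $s=x/(16\sqrt n)$. Integrating it gives the moment bound. For $s\le1/3$, independence gives
$$\mathbb Ee^{8s^2N(J)}\le\exp\big(v(e^{8s^2}-1)\big)\le e^{16s^2v}.$$
Taking $s=\min\{1/3,\sqrt{u/(16v)}\}$ gives the first tail bound. ∎

## Appendix B. Proofs for Lower Bound

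Write $\varphi_{a,\sigma}$ for the density of $\mathcal N(a,\sigma^2)$.

### B.1 Proof of Lemma 8

We use Le Cam's inequality: if two densities have affinity $\mathsf a=\int\sqrt{P_+P_-}$, then every test between them has one of its two error probabilities at least $\mathsf a^2/4$. Since $\ell\ge\ln10$,
$$e^{0.08\ell}<e^\ell/8.\tag{11}$$
So $\mathsf a^2\ge e^{-0.08\ell}$ forces an error probability greater than $2\delta$.

For $n$ samples from $\mathcal N(\pm L,1)$ we have $\mathsf a^2=e^{-nL^2}$. Taking $L^2=0.08\ell/n$ proves the first claim. Since $\rho^{1/3}=\sqrt{\ell/n}\,(n/m)^{2/3}$, it also proves the second claim when $m\ge n/16$.

Suppose $\ell\le m<n/16$. Put $\alpha=8m/n<1/2$, $\sigma=\alpha^{-2/3}$ and $f=\alpha\varphi_{0,1}+(1-\alpha)\varphi_{0,\sigma}$. As $\varphi_{0,1}\le\sigma\varphi_{0,\sigma}$, the Fisher information satisfies
$$\mathcal I=\int\frac{f'^2}f\le4\alpha^2\sigma+2\sigma^{-2}=6\alpha^{4/3}.$$
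We have $\|\sqrt{f(\cdot-L)}-\sqrt{f(\cdot+L)}\|_2\le2L\|(\sqrt f)'\|_2=L\sqrt{\mathcal I}$, so the two translates have affinity at least $1-L^2\mathcal I/2$. Take $L^2=\ell/(150n\alpha^{4/3})$, so that $L\simeq\rho^{1/3}$. The $n$-fold products then satisfy
$$\mathsf a^2\ge(1-0.02\ell/n)^{2n}\ge e^{-0.08\ell}.$$

Under one of these products, the estimation error is at least $L$ with probability greater than $2\delta$. That product is a mixture of instances in which each $\sigma_i$ independently equals 1 with probability $\alpha$. By the Chernoff bound, the instances with $\sigma_{(m)}>1$ have total weight at most $e^{-3m}\le\delta$. So some instance with $\sigma_{(m)}\le1$ has error probability greater than $\delta$. ∎

### B.2 Proof of Lemma 9

Put $\sigma=L\sqrt{n/v}\ge1$ and $\eta=L^2/\sigma^2=v/n$. Define an auxiliary distribution of the data as follows.

1. Draw $a_-$ uniformly from $[-2L,-L]$ and, independently, $a_+$ uniformly from $[L,2L]$.
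2. Independently draw a uniform pair of disjoint $m$-element index sets $U_-,U_+$.
3. Draw $x_i\sim\mathcal N(a_\pm,1)$ for $i\in U_\pm$, and $x_i\sim\mathcal N(0,\sigma^2)$ for all other $i$.

One of the events $\{\hat\mu\ge0\}$ and $\{\hat\mu\le0\}$ has probability at least $1/2$. The two cases are symmetric, so assume it is $\mathcal A=\{\hat\mu\ge0\}$. Fix values $a_-=\mu$ and $U_-$ for which the conditional distribution $\Pi$ has $\Pi(\mathcal A)\ge1/2$.

Let $P$ be the instance with mean $\mu$, standard deviation 1 on $U_-$, and standard deviation $\sigma$ elsewhere. On $\mathcal A$, the error for this instance is at least $L$. By Cauchy–Schwarz,
$$\frac14\le P(\mathcal A)\int\frac{\Pi^2}P.$$
It suffices to show $\int\Pi^2/P<e^\ell/4$.

We use the standard second-moment expansion for mixtures (see Ingster and Suslina, 2003). Let $(a,U)$ and $(a',U')$ be independent copies of $(a_+,U_+)$ given $U_-$. Then $\int\Pi^2/P$ is the expectation of a product of one-dimensional integrals. Coordinates in $U_-$ contribute 1. Any other coordinate contributes one of the following factors, according to whether it lies in neither, one, or both of $U$ and $U'$:
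$$
\begin{aligned}
\int\frac{\varphi_{0,\sigma}^2}{\varphi_{\mu,\sigma}}&=e^{\mu^2/\sigma^2}\le e^{4\eta},\\
\int\frac{\varphi_{a,1}\varphi_{0,\sigma}}{\varphi_{\mu,\sigma}}&=\exp\left(\frac{\mu^2-2\mu a}{2\sigma^2}+\frac{\mu^2}{2\sigma^4}\right)\le e^{8\eta}\qquad(\text{likewise for }a'),\\
\int\frac{\varphi_{a,1}\varphi_{a',1}}{\varphi_{\mu,\sigma}}&=\frac{\sigma e^{-(a-a')^2/4}}{\sqrt{2-\sigma^{-2}}}\exp\left(\frac{((a+a')/2-\mu)^2}{2\sigma^2-1}\right)\le\sigma e^{-(a-a')^2/4}e^{16\eta}.
\end{aligned}
$$
Let $J=|U\cap U'|$. Separating $J=0$ from $J\ge1$ gives
$$\int\frac{\Pi^2}P\le e^{16v}\left(1+\mathbb Ee^{-(a-a')^2/4}\cdot\mathbb E\sigma^J\right).$$
The first expectation is at most $2\sqrt\pi/L\le4/L$. For the second, a fixed set of $r$ indices lies in $U'$ with probability at most $(m/(n-m))^r\le(2m/n)^r$. Hence
$$\mathbb E\sigma^J\le\mathbb E(1+\sigma)^J\le\sum_{r=0}^m\binom mr\left(\frac{2\sigma m}n\right)^r=\left(1+\frac{2Lm}{\sqrt{nv}}\right)^m.$$
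By (5), (11) and $16v\le0.08\ell$, we conclude that $\int\Pi^2/P\le e^{16v}+e^\ell/8<e^\ell/4$. ∎
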